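# Linear Programs for Bounded-Shape Mean-Partition Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean-partition problem divides $n$ real numbers into $p$ parts and evaluates the vector of part means. Supermodularity describes the convex hull of these vectors when the part sizes are fixed, but it has given no description when they are only bounded. We give linear programs for both bounded-shape models, with $p$ arbitrary. For the labeled model, a program of size $n^{O(1/\varepsilon^3)}$ projects onto a set lying between the polytope and its dilation by $1+\varepsilon$ about the grand mean. This yields a polynomial-time approximation scheme for linear objectives, with values measured from the grand mean. Up to the same dilation, it also maximizes sums of nonnegative convex functions that vanish at the grand mean. For the unlabeled model, where supermodularity is known to fail, we give an exact program of polynomial size, both for means and for sums of numbers of arbitrary signs.

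**Key words:** mean-partition, bounded shape, extended formulation, approximation scheme

## 1. Introduction

Given real numbers $\theta_1\le\cdots\le\theta_n$, write $\bar\theta(J)$ for the mean of the $\theta_j$ with $j\in J$. A partition $\pi=(\pi_1,\dots,\pi_p)$ of $\{1,\dots,n\}$ into nonempty parts has *shape* $(|\pi_1|,\dots,|\pi_p|)$ and *mean vector*
$$\bar\theta_\pi=(\bar\theta(\pi_1),\dots,\bar\theta(\pi_p)).$$
It is *consecutive* if every part is an interval $(a,b]=\{a+1,\dots,b\}$. The *mean-partition polytope* of a set of shapes is the convex hull of the mean vectors of all partitions with those shapes. For a single shape $s$ we denote it by $P_s$.

Given integer bounds $1\le L_i\le U_i\le n$ with $\sum L_i\le n\le\sum U_i$, call a shape $s$ *feasible* if $L_i\le s_i\le U_i$ for all $i$. The *labeled bounded-shape model* allows the feasible shapes. The *unlabeled* one allows all their permutations as well.

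Put $s(I)=\sum_{i\in I}s_i$. Let $\Theta(t)=\theta_1+\cdots+\theta_t$, interpolated linearly to a convex function on $[0,n]$. Gao et al. [10] showed that $I\mapsto\Theta(s(I))$ is supermodular, and applied Shapley's theorem [15] to the vectors of part sums. Dividing coordinate $i$ by $s_i$ (see also [8]) gives

THEOREM 1. *The polytope $P_s$ is the solution set of*
$$\sum_{i\in I}s_ix_i\ge\Theta(s(I))\quad(I\subseteq\{1,\dots,p\}),\qquad \sum_{i=1}^ps_ix_i=\Theta(n).\tag{1.1}$$
*Its vertices are the mean vectors of the consecutive partitions of shape $s$.*

Such a description replaces a search over partitions by linear programming. For sums, Hwang, Liao and Chen [11] showed that supermodularity extends to the labeled bounded-shape model.

Objectives depending on the means were studied by Anily and Federgruen [1]. Chang and Hwang [7] sought the corresponding theory through the function $\lambda(I)=\min_\pi\sum_{i\in I}\bar\theta(\pi_i)$. They proved that $\lambda$ is supermodular for a single shape, showed that it need not be in the unlabeled bounded-shape model, and left the labeled case undecided. But supermodularity of $\lambda$ does not by itself describe the mean-partition polytope. Shapley's polytope has constant coordinate sum, whereas the sum of the means varies already for $\theta=(-1,0,1)$ and shape $(1,2)$.

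One can apply Theorem 1 to each shape in turn, but the number of shapes can be exponential in $p$. The algorithms of [12] and [6] for sums are likewise efficient only when $p$ is small.

A *formulation* of a polytope is a linear system whose solution set is mapped onto the polytope by a linear map. Its *size* is its number of variables and constraints. We know of no earlier formulation of polynomial size, exact or within $1+\varepsilon$, for either bounded-shape mean-partition polytope when $p$ is unrestricted.

Section 2 approximates the labeled polytope within a dilation of $1+\varepsilon$ about the grand mean, by a formulation of size $n^{O(1/\varepsilon^3)}$. Section 3 applies it to nonnegative separable convex objectives vanishing at the grand mean. Section 4 gives exact formulations for the other five models of [7], and for the unlabeled bounded-shape sum-partition polytope.

## 2. The Labeled Bounded-Shape Model

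Let $P$ be the polytope of this model. Subtracting the grand mean from every $\theta_j$ only translates $P$, so **in Sections 2 and 3 we assume $\sum_j\theta_j=0$**. Then $\Theta\le0$, and $0\in P_s$ for every $s$.

An *end segment* is a set $\{1,\dots,t\}$ or $\{n-t+1,\dots,n\}$. Our first lemma allows the parts to overlap, as long as no end segment is much overloaded.

LEMMA 2. *Let $s$ be a shape and $H\subseteq\{1,\dots,p\}$. For $i\in H$ let $J_i$ be an interval of length $s_i$. Suppose that $K_0\ge1$ and*
$$\sum_{i\in H}|J_i\cap T|\le K_0|T|\quad\text{for every end segment }T.\tag{2.1}$$
*For $i\in H$ take $\rho_i\in[0,1]$ and put $w_i=\rho_i\bar\theta(J_i)$. For $i\notin H$ put $\rho_i=w_i=0$. Then $w-m\mathbf 1\in KP_s$, where*
$$m=\frac1n\sum_is_iw_i,\qquad K=K_0+1-\frac1n\sum_i\rho_is_i .$$

*Proof.* Let part $i$ put mass $\rho_i$ on each index of $J_i$, and a further mass $(1-\rho_i)s_i/n$ on every index. Its total mass is $s_i$, and its $\theta$-weighted mass is $s_iw_i$. Together the parts put mass at most $K|T|$ on each end segment $T$.

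Fix $I$ and let $t=s(I)$. The weighted mass of the parts in $I$ is at least that obtained by packing mass $t$ from the left with density $K$. Packing the other parts from the right gives an upper bound for them. Thus
$$\sum_{i\in I}s_iw_i\ge K\Theta\Big(\frac tK\Big),\qquad \sum_{i\notin I}s_iw_i\le-K\Theta\Big(n-\frac{n-t}K\Big).\tag{2.2}$$
By the convexity of $\Theta$,
$$\begin{aligned}\sum_{i\in I}s_i(w_i-m)&=\Big(1-\frac tn\Big)\sum_{i\in I}s_iw_i-\frac tn\sum_{i\notin I}s_iw_i\\ &\ge K\Big[\Big(1-\frac tn\Big)\Theta\Big(\frac tK\Big)+\frac tn\,\Theta\Big(n-\frac{n-t}K\Big)\Big]\ge K\Theta(t).\end{aligned}$$
Also $\sum_is_i(w_i-m)=0$, so Theorem 1 applies. □

Fix an integer $h\ge10$, and put $\delta=1/h$ and $k=2h^2$. The formulation has one linear system for each choice of a frame and a pattern, which we now define.

A *frame* consists of two $k$-sets $A,B$ of parts, possibly overlapping, and a size $s_i\in[L_i,U_i]$ for each $i\in A\cup B$. Put
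$$\sigma^+=\min_{i\in A}(U_i-s_i),\qquad \sigma^-=\min_{i\in B}(s_i-L_i),\qquad \sigma=\min(\sigma^+,\sigma^-).$$
Let $D_i=\{s_i\}$ for $i\in A\cup B$. For the other parts let
$$D_i=\{\ell\in[L_i,U_i]:\ U_i-\ell\le\sigma^+,\ \ell-L_i\le\sigma^-\}.$$
If $p<k$, a frame is instead just a feasible shape $s$, with $D_i=\{s_i\}$, $A=B=\emptyset$ and $\sigma=0$. In either case, two members of one $D_i$ differ by at most $\sigma$.

Every feasible shape $s$ has a frame with $s_i\in D_i$ for all $i$: when $p\ge k$, let $A$ and $B$ index the $k$ largest values of $U_i-s_i$ and of $s_i-L_i$. This device is adapted from Bienstock's knapsack formulation [5].

Call $0,1,\dots,n$ the *cuts*, and put $d(v)=\min(v,n-v)$. For $\gamma>0$, the *$\gamma$-cells* are $\{0\}$, $\{n\}$, and the nonempty sets of cuts satisfying
$$(1+\gamma)^r\le d(v)<(1+\gamma)^{r+1}\qquad(r=0,1,\dots),$$
taken separately for $v\le n/2$ and $v>n/2$. The width $\omega(Z)=\max Z-\min Z$ of a cell satisfies
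$$\omega(Z)\le\gamma\, d(v)\quad\text{for every }v\in Z.\tag{2.3}$$
A *pattern* is a set of $\delta^3$-cells that includes $\{0\}$ and $\{n\}$. An interval $(a,b]$ *conforms* to it if $a$ and $b$ lie in the same cell of the pattern, or in two successive cells of the pattern.

Given a frame and a pattern, take a variable $y_{iJ}\ge0$ for each part $i$ and each conforming interval $J$ with $|J|\in D_i$. As in time-indexed scheduling models [17], require
$$\sum_Jy_{iJ}=1\quad(1\le i\le p),\qquad \sum_i\sum_{J\ni j}y_{iJ}=1\quad(1\le j\le n).\tag{2.4}$$
Let $Q$ be the convex hull of all vectors $x$ with $x_i=\sum_Jy_{iJ}\bar\theta(J)$, where $y$ solves one of these systems.

To compare $Q$ with $P$, fix a solution $y$. The intervals joining two successive cells $Z<Z'$ of the pattern form a *bridge*. They are exactly the conforming intervals that contain the index $\max Z+1$, so their total $y$-weight is 1. Call the bridge *long* if
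$$\omega(Z)+\omega(Z')\le\delta(\min Z'-\max Z).$$
Call a conforming interval *short* if it belongs to no long bridge. A short interval $(a,b]$ of length $\ell$ satisfies
$$\ell\le3\delta^2d(a).\tag{2.5}$$
Within one cell this follows from (2.3). In a bridge that is not long, it follows from
$$\ell\le(1+1/\delta)(\omega(Z)+\omega(Z'))\le1.1\,\delta^2(2d(a)+\ell).$$

We distribute the weighted pairs $(i,J)$ among *slots*, as Shmoys and Tardos [16] do. Each long bridge is one slot. Pairs with a short interval $(a,b]$ are grouped according to the $\delta$-cell containing $a$. List each group by nonincreasing length and cut the list into slots of weight 1, splitting a pair into two copies when necessary. The last slot of a group may be lighter.

LEMMA 3. *If at most one interval is chosen from each slot, the chosen intervals satisfy (2.1) with $K_0=1+13\delta$.*

*Proof.* Let $|T|=t$. Put $e(v)=v$ if $T$ is an initial segment, and $e(v)=n-v$ otherwise. Then $d(v)\le e(v)$. Let $Y_1$ and $Y_2$ be the sums of $y_{iJ}|J\cap T|$ over long bridges and over short intervals. By (2.4), $Y_1+Y_2=t$.

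Call a cell *near* if it contains a cut with $e(v)<t$. Within one bridge, $|J\cap T|$ varies by at most the total width of those of its two cells that are near. If both are near, the gap $(\max Z,\min Z']$ lies in $T$. The gaps are disjoint, so such long bridges contribute a total variation of at most $\delta t$. At most one bridge has exactly one near cell, and that cell has width at most $\delta^3t$. Since every bridge has weight 1, the intervals chosen from long bridges put load at most $Y_1+2\delta t$ on $T$.

Call a group *relevant* if one of its intervals $(a,b]$ meets $T$. Then $e(a)\le t/(1-3\delta^2)$ by (2.5). By (2.3) and (2.5), both end cuts $v$ of any interval in that group satisfy
$$e(v)\le\frac{(1+\delta)(1+3\delta^2)}{1-3\delta^2}\,t\le(1+2\delta)t.$$
So, by (2.4), the relevant groups have total $y$-weighted length at most $Y_2+2\delta t$.

An interval chosen from a slot other than the first of its group is no longer than the weighted length of the preceding slot. An interval from a first slot has length at most $3\delta^2(1+\delta)^{r+1}$, where $r$ is the exponent of its $\delta$-cell. Each exponent belongs to at most two groups, and a relevant group has $(1+\delta)^r\le(1+2\delta)t$. Summing the geometric series, the first slots contribute at most
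$$6\delta(1+\delta)^2(1+2\delta)t\le9\delta t.$$
The total load is therefore at most $t+13\delta t$. □

It remains to choose the intervals without bias while making the sizes add up to exactly $n$. The breaking of long alternating paths in Step 2 below follows Chekuri, Vondrák and Zenklusen [9].

LEMMA 4. *For each solution $y$ of (2.4) there are a random feasible shape $s$, a random set $H$ of parts, and random intervals $J_i$ of length $s_i$ for $i\in H$, such that*

1. *(2.1) always holds with $K_0=1+13\delta$;*
2. *$\Pr(i\in H,\ J_i=J)=q_iy_{iJ}$ for all $i,J$, with constants $q_i\in[1-3\delta,1]$.*

*For rational $y$, the outcomes can be listed in time polynomial in $n$, $h$ and the encoding length of $y$.*

*Proof. Step 1.* View the pairs and their copies as edges between parts and slots. Then $y$ lies in the bipartite matching polytope in which every part has degree 1 and every slot has degree at most 1. By (2.4), it also lies in the hyperplane $\sum y_{iJ}|J|=n$. Choose a random vertex $y'$ of this intersection, with expectation $y$. It lies on an edge or at a vertex of the matching polytope. Hence $y'=\alpha M+(1-\alpha)M'$ for two matchings $M,M'$ that cover all parts.

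*Step 2.* Join two distinct parts if the $M$-edge of one and the $M'$-edge of the other use the same slot. The resulting graph consists of paths and cycles. Number the parts consecutively along each component, choose a uniform residue modulo $h$, and *discard* the parts whose numbers have that residue. Each part is discarded with probability $\delta$. The remaining components have fewer than $2h$ parts each. Call them *pieces*, and regard each discarded part as a further piece.

*Step 3.* Give each piece a coordinate in $[0,1]$, representing the extent to which it uses $M$ rather than $M'$. The total length is an affine function on this cube, and equals $n$ at $(\alpha,\dots,\alpha)$. Choose a random vertex of that level set, with expectation $(\alpha,\dots,\alpha)$. It has at most one fractional coordinate, which we round to 0 or 1 without bias.

Each part now has an interval $J_i$. Conditionally on Steps 1 and 2, it has used its $M$-edge with probability $\alpha$. Only the last rounding changes the total length, so
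$$\Big|\sum_i|J_i|-n\Big|\le2h\sigma.$$
No two undiscarded parts use the same slot. Otherwise they would be adjacent, and hence in one piece, although they use different matchings.

*Step 4.* In advance, split $A$ into $h$ equal sets $A_1,\dots,A_h$, and $B$ into $B_1,\dots,B_h$. Choose $g\in\{1,\dots,h\}$ uniformly and independently, and discard $A_g\cup B_g$ as well. Start from the sizes $|J_i|$. If their sum is less than $n$, enlarge parts of $A_g$, which have total room at least $2h\sigma$. If it is greater, reduce parts of $B_g$ in the same way. This gives a feasible shape $s$.

Let $H$ be the set of undiscarded parts. Lemma 3 gives property 1. Property 2 holds with $q_i=(1-\delta)\Pr(i\notin A_g\cup B_g)$. By Carathéodory's theorem, Steps 1 and 3 need only polynomially many vertices, and linear programming finds them. □

These lemmas combine to give our main result.

THEOREM 5. *Let $\sum_j\theta_j=0$, $0<\varepsilon\le1$ and $h=\lceil28/\varepsilon\rceil$. Then*
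$$P\subseteq Q\subseteq(1+\varepsilon)P,$$
*and $Q$ has an explicit formulation of size $n^{O(1/\varepsilon^3)}$. Its constraints depend only on $n$, the bounds and $\varepsilon$.*

*Proof.* By Theorem 1, each vertex of $P$ comes from a consecutive partition. Take a frame for its shape, and let the pattern consist of the cells containing an end cut of some part. The partition is then a 0–1 solution of (2.4). So $P\subseteq Q$.

Conversely, let $x$ come from a solution $y$ of (2.4). Apply Lemma 2 to each outcome of Lemma 4, with $\rho_i=(1-3\delta)/q_i$ for $i\in H$. By property 2 and (2.4),
$$\mathbb Ew=(1-3\delta)x,\qquad \mathbb Em=\frac{1-3\delta}n\sum_j\theta_j=0,\qquad \mathbb EK=1+16\delta.$$
In every outcome $w-m\mathbf1\in KP$. Averaging and using the convexity of $P$, we get
$$(1-3\delta)x\in(1+16\delta)P.\tag{2.6}$$
Since $0\in P$ and $(1+16\delta)/(1-3\delta)\le1+28\delta$, it follows that $Q\subseteq(1+\varepsilon)P$.

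There are $n^{O(h^2)}$ frames. There are $O(h^3\log n)$ cells of parameter $\delta^3$, and hence $n^{O(h^3)}$ patterns. Each system has $O(pn^2)$ variables. To combine the systems, use Balas's construction [2]: replace the right-hand sides of each by a nonnegative multiplier, require the multipliers to sum to 1, and add the resulting vectors $x$. □

COROLLARY 6. *Let $\theta$ and $c\in\mathbb R^p$ be rational, with $\sum_j\theta_j=0$, and let $0<\varepsilon\le1$. A partition of feasible shape with*
$$(1+\varepsilon)\,c\cdot\bar\theta_\pi\ge\max_{x\in P}c\cdot x$$
*can be found deterministically, in time $n^{O(1/\varepsilon^3)}$ times a polynomial in the input length.*

*Proof.* Maximize $c\cdot x$ over all the systems (2.4), and list the shapes that Lemma 4 produces from the best solution. The proof of (2.6) uses only the polytopes $P_s$ of these shapes, so one of them contains a point with the required value. For each listed shape, a best partition is the consecutive one that orders the parts by increasing $c_i/s_i$. □

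For data with grand mean $\mu$, the guarantee applies to $c\cdot\bar\theta_\pi-\mu\sum_ic_i$, which is the advantage over a random partition. Whatever the signs, the error is thus at most $\varepsilon$ times the range of the objective. For maximization with $c,\theta\ge0$, this is also an ordinary $(1+\varepsilon)$-approximation. We do not claim such a ratio for minimizing a nonnegative cost.

## 3. Convex Objectives

We keep the labeled model and the normalization $\sum_j\theta_j=0$. Consider
$$F(s,x)=\sum_{i=1}^pf_i(s_i,x_i),$$
where each $f_i(\ell,\cdot)$ is convex and nonnegative, with $f_i(\ell,0)=0$. The dependence on the label $i$ and the size $\ell$ is arbitrary. These assumptions give
$$f_i(\ell,\tau z)\ge\tau f_i(\ell,z)\ge f_i(\ell,z)\qquad(\tau\ge1).\tag{3.1}$$
The choice $f_i(\ell,z)=\ell z^2$ is least-squares clustering, which is NP-hard on the line even for a single shape [4].

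THEOREM 7. *Let $\theta$ be rational with $\sum_j\theta_j=0$. Let the $f_i$ be as above, with rational values computable in polynomial time, and let $0<\varepsilon\le1$. Let $V$ be the maximum of $F(s,\bar\theta_\pi)$ over partitions $\pi$ of feasible shape $s$. Then such a partition with*
$$F(s,(1+\varepsilon)\bar\theta_\pi)\ge V$$
*can be found in time $n^{O(1/\varepsilon^6)}$ times a polynomial in the input length.*

*Proof.* It suffices to construct polynomially many points $x\in P_s$, with $s$ feasible, one of which has $F(s,(1+\varepsilon)x)\ge V$. Indeed, $P_s$ is the image of a transportation polytope. So each point can be decomposed into polynomially many mean vectors, and by convexity one of these is at least as good.

Take $\delta=\eta^2$, where $1/\eta$ is a sufficiently large integer of order $1/\varepsilon$. Put $K_0=1+13\delta$.

By Theorem 1, some optimal partition is consecutive. It has a part $i^*$, with interval $J^*$, such that $\theta\le0$ to the left of $J^*$ and $\theta\ge0$ to its right. For every frame, pattern and pair $(i^*,J^*)$ with this sign property, maximize $\sum y_{iJ}f_i(|J|,\bar\theta(J))$ subject to (2.4) and $y_{i^*J^*}=1$. The best value is at least $V$. Round a best solution by Lemma 4, and put
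$$G=\sum_{i\in H}f_i(s_i,\bar\theta(J_i)).$$
Then $\mathbb EG\ge(1-3\delta)V$. Each $J_i$ lies in one of three zones: to the left of $J^*$, equal to $J^*$, or to its right. We use two constructions.

*Construction 1: every outcome gives $x\in P_s$ with $F(s,(2K_0-1)x)\ge G/8$.*

Consider the left parts of $H$ that have size at most $n/2$. By repeated merging, divide them into at most three sets, each of total size at most $n/2$. Do the same on the right. At most two parts of $H$ remain, namely $i^*$ and one part of size greater than $n/2$. Either of these can on its own receive its interval in a partition of shape $s$.

By symmetry, it remains to treat one of the left sets $I$. Put $x_i=\bar\theta(J_i)/(2K_0-1)$ for $i\in I$. Give all other coordinates the common nonnegative value that makes $\sum s_ix_i=0$. For $I'\subseteq I$ and $t=s(I')\le n/2$, the packing argument for (2.2) and the convexity of $\Theta$ give
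$$\sum_{i\in I'}s_i\bar\theta(J_i)\ge K_0\Theta\Big(\frac t{K_0}\Big)\ge\frac{K_0n-t}{n-t}\,\Theta(t)\ge(2K_0-1)\Theta(t).$$
So (1.1) holds for $I'$.

Now add to $I'$ a set $O$ disjoint from $I$. The left side of (1.1) is affine in $s(O)$, and the right side is convex. The inequality holds when $O$ is empty. It also holds when $O$ is the whole complement of $I$, since the left side is then nonnegative. Hence it holds for all $O$, and $x\in P_s$. One of our at most eight sets carries $G/8$, which proves the claim.

*Construction 2: with probability at least $1-64\eta$, the outcome gives $x\in P_s$ with $F(s,(1+O(\eta))x)\ge G$.*

For the zones $r=1,2,3$, let $B_r$ be the absolute value of the sum of the $\theta_j$ in the zone. Let $N_r=\sum s_i|\bar\theta(J_i)|$, summed over the parts of $H$ in that zone. Also put $B_0=n$ and $N_0=s(H)$.

In each outer zone, $|\theta_j|$ is a nonnegative combination of indicators of end segments, so (2.1) gives $N_r\le K_0B_r$. This inequality is immediate for the middle zone and for $r=0$. Lemma 4 gives $\mathbb EN_r\ge(1-3\delta)B_r$. Markov's inequality for $K_0B_r-N_r$ now shows that
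$$N_r\ge(1-\eta)B_r\qquad(r=0,1,2,3)\tag{3.2}$$
fails with probability at most $4\cdot16\delta/\eta=64\eta$.

When (3.2) holds, apply Lemma 2 with $\rho_i=(1-\eta)B_r/N_r$ for the parts of $H$ in zone $r$. If $B_r=0$, their means vanish and we take $\rho_i=1$. Then
$$nm=(1-\eta)\sum_j\theta_j=0,\qquad \frac{1-\eta}{K_0}\le\rho_i\le1\ \ (i\in H),\qquad K=1+O(\eta).$$
By (3.1), the point $x=w/K\in P_s$ has the stated property.

If some outcome has $G\ge8V$, Construction 1 finishes the proof. Otherwise the outcomes violating (3.2) contribute at most $512\eta V$ to $\mathbb EG$. Some outcome satisfying (3.2) then has $G\ge(1-3\delta-512\eta)V$. Construction 2 and (3.1) give $F(s,(1+O(\eta))x)\ge V$, as required. □

In particular, let $f_i(\ell,z)=c_i(\ell)|z|^q$, with $c_i(\ell)\ge0$ and a fixed integer $q\ge1$. The partition found has value at least $V/(1+\varepsilon)^q$, so these objectives have ordinary approximation schemes.

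## 4. Other Partition Models

We now drop the assumption $\sum_j\theta_j=0$. Let $P^{\rm mean}$ and $P^{\rm sum}$ be the convex hulls of the vectors of part means and of part sums in the unlabeled bounded-shape model. Supermodularity fails in this model both for means [7] and for sums [11]. Nevertheless both polytopes have exact formulations of polynomial size. We refer to the parts of a consecutive partition, read from left to right, as its *blocks*.

LEMMA 8. *Arrange the coordinates of a vertex $x$ in nondecreasing order.*

1. *If $x$ is a vertex of $P^{\rm mean}$, it lists the block means of an allowed consecutive partition whose sizes first weakly increase and then weakly decrease.*
2. *If $x$ is a vertex of $P^{\rm sum}$, it lists the block sums of an allowed consecutive partition with one distinguished block, such that on each side the sizes of the other blocks weakly increase away from it.*

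*Proof.* A vertex is the unique minimizer of some $c\cdot x$ with distinct $c_i$. Both polytopes are invariant under permutations. So we may take $c_1>\cdots>c_p$, and then $x_1\le\cdots\le x_p$.

(1) By Theorem 1, $x$ comes from a consecutive partition, and its $r$th block has mean $x_r$. Rearrange the sizes of the blocks with $c_r>0$ in increasing order, and the other sizes in decreasing order. The cuts of the first group move weakly left, and those of the second move weakly right. The mean of $(a,b]$ is nondecreasing in both $a$ and $b$, so the objective does not increase. By uniqueness, the new vector is again $x$.

(2) For a fixed shape, the rearrangement inequality shows that it is optimal to give part $r$ the $r$th block. If that block ends at $t_r$, then
$$c\cdot x=\sum_{r<p}(c_r-c_{r+1})\Theta(t_r)+c_p\Theta(n).$$
Distinguish a block $(a,b]$ such that $[a,b]$ contains a minimizer of $\Theta$. Sorting the sizes on each side as stated moves the cuts toward this block. No $\Theta(t_r)$ increases, and uniqueness applies again. □

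The next lemma generates the sorted shapes without recording which bounds have been used. Its exchange argument is of the kind used by Baptiste [3] for unit-time jobs.

Number the parts so that $U_1\le\cdots\le U_p$. For $0\le k\le p$ and $0\le\alpha\le\beta\le n$, consider the parts $i\le k$ with $\alpha<L_i\le\beta$. Let $W(k,\alpha,\beta)$ be the set of nondecreasing lists obtained by giving each of these parts a size in $[L_i,\min(U_i,\beta)]$. For $k=0$ it contains only the empty list.

LEMMA 9. *Let $k\ge1$. If $L_k\notin(\alpha,\beta]$, then $W(k,\alpha,\beta)=W(k-1,\alpha,\beta)$. Otherwise, with juxtaposition denoting concatenation,*
$$W(k,\alpha,\beta)=\bigcup_{\ell=L_k}^{\min(U_k,\beta)}W(k-1,\alpha,\ell)\ (\ell)\ W(k-1,\ell,\beta).\tag{4.1}$$

*Proof.* The first statement and the inclusion $\supseteq$ follow from the definition. Given a list on the left of (4.1), choose an assignment $(s_i)$ of its entries to the parts with $s_k$ as large as possible. Suppose another of these parts has $L_i\le s_k<s_i$. Since $s_i\le U_i\le U_k$, we could exchange $s_i$ and $s_k$, a contradiction. So the parts with $L_i\le s_k$ have sizes at most $s_k$, and the others have larger sizes. This is (4.1) with $\ell=s_k$. □

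THEOREM 10. *For arbitrary real $\theta_j$ and arbitrary bounds, $P^{\rm mean}$ and $P^{\rm sum}$ have explicit exact formulations of size polynomial in $n$. For rational data, linear optimization over either polytope takes polynomial time.*

*Proof.* We build the partitions of Lemma 8 by walks that read the sizes in nondecreasing order.

For means, a state $(a,b,r,r')$ records that the indices $(a,b]$ and the block numbers $(r,r']$ are still unused. The walk starts at $(0,n,0,p)$ and must end with $a=b$ and $r=r'$. A step reading $\ell$ takes either the leftmost $\ell$ unused indices as block $r+1$, or the rightmost $\ell$ as block $r'$. It outputs the mean of the new block in the corresponding coordinate.

For sums, a state records the interval of indices and the interval of block numbers already used. It also records the size of the distinguished block, until that size has been read. The walk starts with any distinguished block and block number, and outputs its sum. A step reading $\ell$ either adds a block of size $\ell$ on one side and outputs its sum, or clears the recorded size if that size is $\ell$. At the end all indices and block numbers must be used, and the record must be clear.

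In either case there are polynomially many states. Let $X$ be the set of total outputs of complete walks that read a list in $W(p,0,n)$. Every point of $X$ belongs to the polytope. By Lemma 8, $X$ contains the sorted form of every vertex.

We next turn Lemma 9 into a formulation of $\operatorname{conv}X$, following Martin, Rardin and Campbell [14]. A *node* $(k,\alpha,\beta,u,u')$ stands for the walks from state $u$ to state $u'$ that read a list in $W(k,\alpha,\beta)$. Each node has polynomially many *rules*, each with an output and at most two child nodes:

- If $k=0$, there is one childless rule when $u=u'$, and no rule otherwise.
- If $k\ge1$ and $L_k\notin(\alpha,\beta]$, one rule passes to $(k-1,\alpha,\beta,u,u')$.
- Otherwise, a rule chooses $\ell$ in (4.1) and a step reading $\ell$. Its output is that of the step. Its children stand for the walks before and after the step.

The first two kinds of rule have output zero. A root node has one rule for each choice of initial state $u$ and final state $u'$. This rule carries the initial output, if any, and has child $(p,0,n,u,u')$. Thus $X$ is the set of total outputs of complete expansions of the root.

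Give each rule $R$ a variable $\varphi_R\ge0$. Require the variables of the root's rules to sum to 1, and at every other node $v$ require
$$\sum_{R\text{ at }v}\varphi_R=\sum_R\varphi_R\cdot(\text{number of children of }R\text{ equal to }v).$$
Put $z=\sum_R\varphi_R\operatorname{output}(R)$.

The rule counts of any complete expansion satisfy these equations. Conversely, given a solution, expand the root at random, choosing each rule with probability proportional to $\varphi_R$. Every node reached has positive total flow, so the expansion is completed. By induction on decreasing $k$, the expected number of uses of $R$ is $\varphi_R$. Hence $z$ ranges exactly over $\operatorname{conv}X$.

Finally we restore the permutations by majorization, as in [13]. Add variables $x_i$, $\tau_r$ and $\xi_{ri}\ge0$, with
$$\sum_ix_i=\sum_iz_i,\qquad \xi_{ri}\ge\tau_r-x_i,\qquad r\tau_r-\sum_i\xi_{ri}\ge z_1+\cdots+z_r\quad(1\le r\le p).$$
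The sum of the $r$ smallest $x_i$ equals $\max_\tau\{r\tau-\sum_i(\tau-x_i)^+\}$. So the inequalities say that this sum is at least $z_1+\cdots+z_r$. In particular, it is at least the sum of the $r$ smallest $z_i$.

By Theorem 1 with all sizes equal to 1, $x$ is a convex combination of permutations of $z$. It therefore lies in the polytope. Conversely, every vertex $x$ satisfies the constraints when $z$ is its sorted form. □

Theorem 10 also computes the function $\lambda$ of [7] in polynomial time for both bounded-shape models. The unlabeled case is immediate. In the labeled case, try each possible value $t$ of $s(I)$ and partition $\theta_1,\dots,\theta_t$ among the parts in $I$. The sum of their means does not depend on the labels, so Theorem 10 applies.

The unlabeled single-shape model is the case $L=U$, and the labeled single-shape model has the usual transportation formulation. In a constrained-shape model the shapes are given by a list $S$, and Balas's construction combines their formulations. The table shows where the six mean-partition models now stand. Its first and third rows are standard.

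| Labeled | Shape | Supermodularity in [7] | Formulation | Size |
|---|---|---|---|---|
| Yes | Single | Yes | Exact | $O(np)$ |
| Yes | Bounded | Undecided | Within $1+\varepsilon$ | $n^{O(1/\varepsilon^3)}$ |
| Yes | Constrained | No | Exact | $O(\lvert S\rvert np)$ |
| No | Single | Yes | Exact | $n^{O(1)}$ |
| No | Bounded | No | Exact | $n^{O(1)}$ |
| No | Constrained | No | Exact | $\lvert S\rvert n^{O(1)}$ |
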